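# Coherent adaptive estimation of continuous-discrete conditional densities: a spectral criterion for tables of subpolynomial size

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of the densities of a continuous vector conditionally on several overlapping events defined by a discrete vector. All the estimates must come from one, possibly signed, estimate of the joint density. We assume bounded conditional densities, $n^{o(1)}$ events including the cells, and cell probabilities at least $n^{-o(1)}$. Rates under the $\mathbb L_p$ risk are determined up to factors $n^{o(1)}$. For every such family of events and every two nested Besov balls with $s>d/r$, we find all the attainable pairs of rates. They are governed by the singular values of the incidence matrices of the subfamilies. For $p>2$, adaptation over all these balls is possible if and only if no singular value behaves like $n^{-\gamma}$ with $0<\gamma<1/2$. It is then achieved by an explicit wavelet estimator. For all the margins of a table with a fixed number $d_*$ of variables and $\nu+1$ levels, the criterion always holds when $d_*\le2$. When $d_*\ge3$, it holds exactly when $\nu^{d_*-1}=o(\ln n)$.

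**AMS 2000 subject classifications:** 62G07, 62G20, 62H17.

**Keywords and phrases:** Conditional density estimation, Adaptation, Coherence, Contingency tables, Wavelet methods.

## 1. Introduction

Conditional densities are often needed at several levels of detail at once: income given age, given region, given both, and so on. One would like the estimates to describe a single population, and one would like each of them to adapt to the smoothness of its own target. This note determines when the two wishes are compatible.

The model is the following. We observe $n$ *iid* vectors $(\mathbf X_1,\mathbf Y_1),\ldots,(\mathbf X_n,\mathbf Y_n)$ with density $f$ on $[0,1]^d\times\mathcal T$, where $\mathcal T=\{0,\ldots,\nu\}^{d_*}$. The elements of $\mathcal T$ are called cells. For $A\subseteq\mathcal T$, set
$$
f_A(\mathbf x)=\sum_{\mathbf m\in A}f(\mathbf x,\mathbf m),\qquad \rho_A=\int f_A,\qquad g_A=\frac{f_A}{\rho_A}. \tag{1.1}
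$$
Thus $g_A$ is the density of $\mathbf X_1$ given $\{\mathbf Y_1\in A\}$. We want to estimate $g_A$ for all $A$ in a family $\mathcal A$ of nonempty events containing the cells. The table and the family may grow with $n$.

Let $\widehat f$ be an estimator of $f$ whose cell masses are positive and sum to one. As usual with wavelets, it may take negative values. The formulas (1.1) turn it into estimators $\widehat\rho_A$ and $\widehat g_A$, which we call *coherent*. They obey the law of total probability:
$$
\widehat\rho_A\,\widehat g_A=\sum_{\mathbf m\in A}\widehat\rho_{\mathbf m}\,\widehat g_{\mathbf m}. \tag{1.2}
$$

Joint densities of mixed data have been estimated by kernel methods in Li and Racine (2003) and by Bayesian methods in Norets and Pelenis (2022). Our starting point is Chesneau and Doosti (2016), who show that wavelet thresholding estimates the density given one cell of a fixed table adaptively over Besov balls. Applied to the variable $\mathbf 1_{\{\mathbf Y_1\in A\}}$, their result covers any event $A$. But the estimators so obtained violate (1.2), because thresholding does not commute with summation. This matters since $g_A$ can be much smoother than the densities of which it is a mixture.

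The search for one estimator that is optimal for several targets goes back at least to the plug-in property of Bickel and Ritov (2003). The closest result that we know is due to Matsuda (2022). In a multivariate Gaussian sequence model under quadratic loss, one estimator is adaptive for all linear combinations of the components. Related guarantees in prediction are given by Chernov and Vovk (2009) for several losses and by Tosh and Hsu (2022) for overlapping groups. These works do not describe how the attainable $\mathbb L_p$ rates depend on the family of events.

We give such a description, at the level of exponents of $n$, for bounded conditional densities, $n^{o(1)}$ events and cell probabilities at least $n^{-o(1)}$. The family acts only through a set $\Gamma\subseteq(0,1/2)$, which records the polynomial orders of the singular values of its incidence matrices.

- For two nested Besov balls, we find all the attainable pairs of exponents in terms of $\Gamma$ (Theorem 3.1).
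- For $p>2$, a coherent adaptive estimator exists if and only if $\Gamma$ is empty (Theorem 3.2).
- For cross-classifications, $\Gamma$ is empty if no three of them are pairwise incomparable. Otherwise $\Gamma=(0,1/2)$ as soon as $\nu\ge4\log_2n$. For all the margins of a three-way table, the transition occurs at $\nu\asymp\sqrt{\ln n}$ (Theorem 4.1).
- If $\Gamma=(0,1/2)$ and $p=\infty$, adaptation is lost entirely. The exponents of any coherent estimator are matched by a linear estimator with a deterministic resolution level (Corollary 3.1).

Section 2 presents the wavelet bases, the Besov balls and the set $\Gamma$. The general results are in Section 3, and Section 4 applies them to contingency tables. Section 5 contains the proofs.

## 2. Wavelet bases, Besov balls and the spectrum of a table

The dimension $d$ and the index $p\in[1,\infty]$ are fixed. We write $x_n\lesssim y_n$ when $x_n\le n^{o(1)}y_n$, uniformly in the density, the event and all other running indices.

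We use a tensor product Daubechies basis of $\mathbb L_2([0,1]^d)$ with boundary correction (Cohen *et al.* (1993)). It is denoted by $\Psi_\lambda$, $\lambda\in\Lambda_j$, $j\ge\tau-1$, with $|\Lambda_j|\asymp2^{jd}$. The set $\Lambda_{\tau-1}$ indexes the scaling functions, whose span contains the constants. Put $\theta_j(h)=(\langle h,\Psi_\lambda\rangle)_{\lambda\in\Lambda_j}$ and $\vartheta=d(1/2-1/p)$. For every $p\in[1,\infty]$, we have (see Meyer (1992))
$$
\Big\|\sum_{\lambda\in\Lambda_j}\langle h,\Psi_\lambda\rangle\Psi_\lambda\Big\|_p\le C2^{j\vartheta}\|\theta_j(h)\|_p\le C'\|h\|_p. \tag{2.1}
$$

Let $r,q\in[1,\infty]$ and $\sigma=s-d/r>0$. The Besov ball $\mathbf B=\mathbf B^s_{r,q}(R)$ consists of the functions $h$ such that
$$
\big\|\big(2^{j(\sigma+d/2)}\|\theta_j(h)\|_r\big)_{j\ge\tau-1}\big\|_q\le R .
$$
We take this as the definition for every $s>d/r$. It gives the classical spaces when $s$ is below the regularity of the basis. The radius $R$ is always supposed to exceed the norm of the constant function $1$. A ball is convex, symmetric and *solid*: it is stable under decreasing the moduli of the coefficients. We attach to it the exponents
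$$
\beta=\min\Big(\frac12,\frac{\sigma+d/p}{2\sigma+d}\Big),\qquad \alpha=\min\Big(\frac s{2s+d},\beta\Big).
$$
The minimax rate for one density in $\mathbf B$ is $n^{-\alpha+o(1)}$, and this is the rate in Chesneau and Doosti (2016). Observe that $\beta<1/2$ exactly when $p>2$.

Let $K=|\mathcal T|$ and $L=|\mathcal A|\ge K$. For an array $z$ of numbers or functions indexed by the cells, write $z_A=\sum_{\mathbf m\in A}z_{\mathbf m}$. The incidence matrix of a subfamily $\mathcal Z\subseteq\mathcal A$ is the map
$$
I_{\mathcal Z}:\mathbb R^{\mathcal T}\to\mathbb R^{\mathcal Z},\qquad I_{\mathcal Z}z=(z_A)_{A\in\mathcal Z}.
$$
Let $\Sigma_n$ be the set of all nonzero singular values of all the matrices $I_{\mathcal Z}$. We define
$$
\Gamma=\big\{\gamma\in(0,1/2);\ \mu_n=n^{-\gamma+o(1)}\text{ along a subsequence, for some }\mu_n\in\Sigma_n\big\}.
$$

## 3. Coherent conditional density estimation

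We work under two assumptions.

**(H1)** There is a known constant $M\ge2$ such that $g_{\mathbf m}\le M$ for every cell $\mathbf m$.

**(H2)** We have $L\lesssim1$ and $1/\rho_*\lesssim1$, where $\rho_*=\min_{\mathbf m}\rho_{\mathbf m}$.

The cell probabilities form an arbitrary given sequence, which our estimators do not use. All risk bounds are uniform over the densities $f$ that have these cell probabilities and satisfy **(H1)**. The risk on the event $A$ is
$$
\mathcal R_A=\Big(E\|\widehat g_A-g_A\|_p^2+E\,|\widehat\rho_A/\rho_A-1|^2\Big)^{1/2}.
$$

Let $\mathbf B_0$ and $\mathbf B_1$ be two balls, whose parameters carry the indices $0$ and $1$. We say that a pair $(a_0,a_1)$ of positive numbers is *attainable* if some coherent estimator has the following property. Whenever all the $g_{\mathbf m}$ belong to $\mathbf B_0$,
$$
\mathcal R_A\lesssim n^{-a_0}\ \text{ for all }A\in\mathcal A,\qquad \mathcal R_A\lesssim n^{-a_1}\ \text{ for all }A\in\mathcal A\text{ with }g_A\in\mathbf B_1 .
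$$

**Theorem 3.1.** *Suppose that* **(H1)** *and* **(H2)** *hold. Let $p\in[1,\infty]$ and $\mathbf B_1\subseteq\mathbf B_0$. Then $(a_0,a_1)$ is attainable if and only if $a_0\le\alpha_0$, $a_1\le\alpha_1$ and*
$$
\min(a_0+\gamma,\ a_1)\le\gamma+(1-2\gamma)\beta_0\qquad\text{for every }\gamma\in\Gamma. \tag{3.1}
$$

The first two conditions are those of separate estimation, so (3.1) is the whole cost of coherence. It is void for $p\le2$. For $p>2$, it asks that $\Gamma$ contain no $\gamma$ with
$$
\frac12\Big(1-\frac{a_0}{\beta_0}\Big)<\gamma<\frac{a_1-\beta_0}{1-2\beta_0}.
$$
In particular, if $p>2$, $\Gamma=(0,1/2)$ and $0<a_0\le\alpha_0$, then (3.1) is equivalent to
$$
a_1+\frac{d(1/2-1/p)}{\sigma_0+d/p}\,a_0\le\frac12 . \tag{3.2}
$$

The reason for (3.1) is the following. Through (1.2), a small singular value ties a clearly visible feature of the cells to features of other events that are too faint to be detected. The estimator must either erase the visible feature or introduce faint ones that may be spurious.

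The estimator behind Theorem 3.1 uses the two balls and the pair $(a_0,a_1)$. We now define one that uses no such information. Let $t=\kappa\sqrt{\ln(n)/n}$, where $\kappa$ is a large enough constant (see (5.1)). Let $J$ satisfy $n/\ln n<2^{Jd}\le2^dn/\ln n$. For each $\lambda$ of level at most $J$, define $y^\lambda\in\mathbb R^{\mathcal T}$ and $\mathcal Z_\lambda\subseteq\mathcal A$ by
$$
y^\lambda_{\mathbf m}=\frac1n\sum_{i=1}^n\Psi_\lambda(\mathbf X_i)\mathbf 1_{\{\mathbf Y_i=\mathbf m\}},\qquad \mathcal Z_\lambda=\{A\in\mathcal A;\ |y^\lambda_A|\le2t\}.
$$
Let $\widehat y^\lambda$ be the orthogonal projection of $y^\lambda$ on the span of the eigenvectors of $I_{\mathcal Z_\lambda}^\top I_{\mathcal Z_\lambda}$ with eigenvalue less than $n^{-1/2}$. If $\mathcal Z_\lambda$ is empty, then $\widehat y^\lambda=y^\lambda$. Set
$$
\check f_{\mathbf m}=\sum_{j\le J}\sum_{\lambda\in\Lambda_j}\widehat y^\lambda_{\mathbf m}\Psi_\lambda . \tag{3.3}
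$$
When $\mathcal A$ contains only the cells, this is the hard thresholding rule used by Chesneau and Doosti (2016). Finally, with $N_{\mathbf m}$ the number of observations in the cell $\mathbf m$, we normalize by
$$
\widehat\rho_{\mathbf m}=\frac{N_{\mathbf m}+1}{n+K},\qquad \widehat f(\cdot,\mathbf m)=\check f_{\mathbf m}-\int\check f_{\mathbf m}+\widehat\rho_{\mathbf m}. \tag{3.4}
$$

A coherent estimator is called *adaptive* if, for every ball $\mathbf B$, it satisfies $\mathcal R_A\lesssim(n\rho_A)^{-\alpha}$ whenever $A\in\mathcal A$ and $g_A\in\mathbf B$.

**Theorem 3.2.** *Suppose that* **(H1)** *and* **(H2)** *hold. If $\Gamma=\emptyset$, the estimator (3.3)–(3.4) is adaptive for every $p\in[1,\infty]$. If $\Gamma\ne\emptyset$ and $p>2$, no coherent estimator is adaptive.*

For a fixed table, $\Gamma$ is empty. The rates of Chesneau and Doosti (2016) then hold for all events with one joint estimator, up to factors $n^{o(1)}$.

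At the other extreme, nonlinear methods bring nothing. Call *linear estimator of level $j_0$* the estimator (3.3)–(3.4) with $y^\lambda$ in place of $\widehat y^\lambda$ and $j_0$ in place of $J$.

**Corollary 3.1.** *Suppose that* **(H1)** *and* **(H2)** *hold, $p=\infty$ and $\Gamma=(0,1/2)$. Consider any nonempty collection of balls $\mathbf B$ and numbers $a(\mathbf B)>0$. Suppose that one coherent estimator satisfies, for each of these balls, $\mathcal R_A\lesssim n^{-a(\mathbf B)}$ whenever $A\in\mathcal A$ and $g_A\in\mathbf B$. Then a linear estimator with a deterministic level $j_0=j_0(n)$ satisfies all these bounds too.*

We do not determine the logarithmic factors in these results.

## 4. A short study of contingency tables

A set of variables $S\subseteq\{1,\ldots,d_*\}$ defines a cross-classification, whose events are obtained by fixing the coordinates in $S$. Let $\mathcal S$ be a collection of such sets containing $\{1,\ldots,d_*\}$, and let $\mathcal A$ consist of all their events. Two sets are incomparable if neither contains the other. When $\mathcal S$ contains every subset, we speak of the *complete table*.

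**Theorem 4.1.** *Suppose that $L\lesssim1$.*

*(i) If $\mathcal S$ has no three pairwise incomparable members, then $\Gamma=\emptyset$. If it has three and $\nu\ge4\log_2n$, then $\Gamma=(0,1/2)$.*

*(ii) For the complete table with fixed $d_*\ge3$, we have $\Gamma=\emptyset$ if and only if $\nu^{d_*-1}=o(\ln n)$. There is a constant $C=C(d_*)$ such that $\Gamma=(0,1/2)$ if $\nu^{d_*-1}\ge C\ln n$.*

*(iii) For the complete table with $\nu=1$, we have $\Gamma=\emptyset$ if $d_*2^{d_*}=o(\ln n)$, and $\Gamma=(0,1/2)$ if $2^{d_*}\ge4\log_2n$.*

Thus, for $p>2$, the critical number of binary variables is $(1+o(1))\log_2\ln n$.

As an illustration, take $d=1$, $p=\infty$ and Hölder balls with $s_0=1$ and $s_1=2$. Separate estimation gives the exponents $(1/3,2/5)$. Under **(H2)**, coherent estimation gives the same pair in any two-way table. In a complete three-way table with $\nu^2\ge C\ln n$, (3.2) reads $a_1+a_0/2\le1/2$. The best pairs then form the segment from $(1/3,1/3)$ to $(1/5,2/5)$.

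The contrast between two and three classifications is familiar in controlled rounding (Causey *et al.* (1985)). Our constructions are inspired by the universality of three-way tables (De Loera and Onn (2006)) and by ill-conditioned $0$–$1$ matrices (Graham and Sloane (1984)).

The last result shows that the size restriction in **(H2)** cannot simply be dropped.

**Proposition 4.1.** *Suppose that* **(H1)** *holds, $p>2$, $\mathbf Y_1$ is uniform and $\mathcal T\in\mathcal A$. If $n^c\le K\le n^{1-c}$ along a subsequence for some $c>0$, then no coherent estimator is adaptive.*

Consider therefore a complete table with equiprobable cells, fixed $d_*$ and $K\le n^{1-c}$, and let $p>2$. For $d_*\le2$, coherent adaptation is possible exactly when $\ln\nu=o(\ln n)$. For $d_*\ge3$, it is possible exactly when $\nu^{d_*-1}=o(\ln n)$.

## 5. Proofs

The positive constants $c$ and $C$ are independent of $n$ and may vary between occurrences. Throughout, $n$ is large enough.

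### 5.1. Preliminaries

Let $V$ be the span of the basis functions of level at most $J$, and let $P_J$ be the orthogonal projection on $V$. The following bounds on moduli of continuity are classical (see Donoho *et al.* (1995)).

**Lemma 5.1.** *Let $\mathbf B$ be a ball.*

*(a) If $h\in\mathbf B$ and all its coefficients have modulus at most $\varepsilon\le1$, then $\|h\|_p\le C\varepsilon^{2\alpha}\ln(e/\varepsilon)$.*

*(b) If $b>0$, $h\in b\mathbf B$ and $\|h\|_2\le\varepsilon$, then $\|h\|_p\le Cb^{1-2\beta}\varepsilon^{2\beta}$.*

*(c) If $h\in\mathbf B$, then $\|h-P_Jh\|_p\lesssim n^{-\alpha}$.*

*Proof.* (a) Let $h_j$ be the component of level $j$. If $r\ge p$, then (2.1) gives
$$
\|h_j\|_p\le C\min(\varepsilon2^{jd/2},2^{-js})\le C\varepsilon^{2s/(2s+d)}.
$$
If $r<p$, it gives
$$
\|h_j\|_p\le C\min\Big(\varepsilon2^{jd/2},\ \varepsilon^{1-r/p}2^{j(\vartheta-(\sigma+d/2)r/p)},\ 2^{-j(\sigma+d/p)}\Big).
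$$
If the middle term is nonincreasing in $j$, the minimum is at most $\varepsilon^{2s/(2s+d)}$, the value at which the first two terms cross. Otherwise it is at most $\varepsilon^{2(\sigma+d/p)/(2\sigma+d)}$, the value at which the last two cross. In all cases,
$$
\|h_j\|_p\le C\min\big(\varepsilon^{2\alpha},\,2^{-j\min(s,\sigma+d/p)}\big).
$$
Summing over $j$ proves (a).

(b) By homogeneity, take $b=1$. The case $p\le2$ is immediate. For $p>2$, use
$$
\|h\|_\infty\le C\sum_j\min(\varepsilon2^{jd/2},2^{-j\sigma})\le C\varepsilon^{2\sigma/(2\sigma+d)}
$$
together with $\|h\|_p\le\|h\|_2^{2/p}\|h\|_\infty^{1-2/p}$.

(c) The bound $\|h_j\|_p\le C2^{-j\min(s,\sigma+d/p)}$ holds for every $h\in\mathbf B$, and $\min(s,\sigma+d/p)\ge d\alpha$. $\square$

**Concentration.** Put $\widetilde f_A=\sum_{j\le J}\sum_{\lambda\in\Lambda_j}y^\lambda_A\Psi_\lambda$. For $h\in V$, the quantity $\langle\widetilde f_A,h\rangle$ is the empirical mean of $h(\mathbf X_i)\mathbf 1_{\{\mathbf Y_i\in A\}}$. These variables have mean $\langle f_A,h\rangle$ and variance at most $M\|h\|_2^2$. By (2.1), they are bounded by $C\sqrt{n/\ln n}\,\|h\|_2$. Hence, for $\kappa$ large enough, Lemma A.1 gives
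$$
P\big(|\langle\widetilde f_A-f_A,h\rangle|>xt\|h\|_2\big)\le2n^{-10x},\qquad x\ge1. \tag{5.1}
$$
We choose $\kappa$ so that this also holds when $\widetilde f_A$ is computed from half of the sample. In both cases, the event
$$
\Omega_1=\big\{|\langle\widetilde f_A-f_A,\Psi_\lambda\rangle|\le t\text{ for all }A\in\mathcal A\text{ and all }\lambda\text{ of level at most }J\big\}
$$
has probability at least $1-Cn^{-8}$.

**Lemma 5.2.** *Suppose that* **(H1)** *and* **(H2)** *hold, and let $0<a\le1/2$. Let $\check f$ be an estimator that always satisfies $\max_{\mathbf m}\|\check f_{\mathbf m}\|_\infty\le Cn$. If $\|\check f_A-f_A\|_p\lesssim n^{-a}$ with probability at least $1-Cn^{-8}$, then its normalization (3.4) satisfies $\mathcal R_A\lesssim n^{-a}$.*

*Proof.* By (5.1) with $h=1$, we have $|\widehat\rho_A-\rho_A|\lesssim n^{-1/2}$ with probability at least $1-2n^{-10}$. In that case $\widehat\rho_A\ge\rho_*/2$. Moreover,
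$$
\|\widehat f_A-f_A\|_p\le2\|\check f_A-f_A\|_p+|\widehat\rho_A-\rho_A|,\qquad \widehat g_A-g_A=\frac{\widehat f_A-f_A-(\widehat\rho_A-\rho_A)g_A}{\widehat\rho_A}.
$$
This gives the bound outside an event of probability $Cn^{-8}$. That event is negligible, since $\|\widehat g_A\|_\infty\le Cn^2$ and $\widehat\rho_A/\rho_A\le1/\rho_*$ always hold. $\square$

### 5.2. Proof of Theorem 3.1: necessity

Take all the $g_{\mathbf m}$ equal. Then $\mathbf Y_1$ is independent of $\mathbf X_1$, and Lemma A.3 gives $a_0\le\alpha_0$ and $a_1\le\alpha_1$. For $p\le2$, this implies (3.1).

We now prove (3.1) for $p>2$. This part does not use the inclusion $\mathbf B_1\subseteq\mathbf B_0$.

**The hypotheses.** Let $\gamma\in\Gamma$. Along a subsequence, there are $\mathcal Z\subseteq\mathcal A$, a number $\mu=n^{-\gamma+o(1)}$ and unit vectors $u\in\mathbb R^{\mathcal Z}$, $v\in\mathbb R^{\mathcal T}$ such that
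$$
I_{\mathcal Z}v=\mu u,\qquad I_{\mathcal Z}^\top u=\mu v .
$$
Put $\varepsilon=\sqrt{\rho_*/n}$. For a small constant $c$, let $j$ be the largest integer with $c2^{-j(\sigma_0+d/2)}\ge2\varepsilon/(\mu\rho_*)$. Then $j\to\infty$. Since $\vartheta/(2\sigma_0+d)=1/2-\beta_0$, we have
$$
2^{j\vartheta}\varepsilon=n^{-\gamma-(1-2\gamma)\beta_0+o(1)}. \tag{5.2}
$$
Let $\Psi$ be a wavelet of level $j$, and set
$$
f^0(\cdot,\mathbf m)=\rho_{\mathbf m}+\frac\varepsilon\mu v_{\mathbf m}\Psi .
$$
For $A\in\mathcal Z$, we have $f^0_A=\rho_A+\varepsilon u(A)\Psi$. Let $f^A$ be obtained from $f^0$ by subtracting $\varepsilon u(A)\Psi$ from one cell of $A$. Under $f^A$, we have $g_A=1\in\mathbf B_1$.

By the choice of $j$, all the cell conditional densities of $f^0$ and $f^A$ belong to $\mathbf B_0$ and take values in $[1/2,3/2]$. The $\chi^2$ divergence of $f^0$ from $f^A$ is at most $2\varepsilon^2/\rho_*=2/n$. Write $E_0$ and $E_A$ for the corresponding expectations. As in Brown and Low (1996), the Cauchy–Schwarz inequality gives, for every statistic $W$,
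$$
|E_0W|\le(1+2/n)^{n/2}(E_AW^2)^{1/2}\le3(E_AW^2)^{1/2}. \tag{5.3}
$$

**The constraint.** Let $\widehat f$ attain $(a_0,a_1)$, and put $z_{\mathbf m}=E_0\langle\widehat f_{\mathbf m},\Psi\rangle$. Since $\widehat\rho_A\le1$, we have
$$
\|\widehat f_A-f_A\|_p\le\|\widehat g_A-g_A\|_p+M|\widehat\rho_A-\rho_A|.
$$
By (2.1), it follows that $(E\langle\widehat f_A-f_A,\Psi\rangle^2)^{1/2}\le C2^{-j\vartheta}\mathcal R_A$.

Apply this to the cells under $f^0$. Apply it also to each $A\in\mathcal Z$ under $f^A$, and use (5.3). We obtain
$$
\|z-(\varepsilon/\mu)v\|_2\lesssim2^{-j\vartheta}n^{-a_0},\qquad \|I_{\mathcal Z}z\|_2\lesssim2^{-j\vartheta}n^{-a_1}.
$$
On the other hand,
$$
\varepsilon=\langle u,I_{\mathcal Z}z\rangle-\mu\langle v,z-(\varepsilon/\mu)v\rangle .
$$
Therefore $2^{j\vartheta}\varepsilon\lesssim n^{-a_1}+n^{-\gamma-a_0}$. Comparison with (5.2) gives (3.1). $\square$

### 5.3. Proof of Theorem 3.1: sufficiency

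**Step 1: a uniform form of (3.1).** We claim that
$$
\mu^{-2\beta_0}n^{-\beta_0}\min(n^{a_0},\mu n^{a_1})\lesssim1\qquad\text{uniformly in }\mu\in\Sigma_n. \tag{5.4}
$$
For $\mu=n^{-\gamma}$, the left side equals $n^{\phi(\gamma)}$, where
$$
\phi(\gamma)=\min(a_0+\gamma,a_1)-\gamma-(1-2\gamma)\beta_0 .
$$
This function is continuous. It is nonpositive for $\gamma\le0$ because $a_0\le\beta_0$, and for $\gamma\ge1/2$ because $a_1\le1/2$. If (5.4) failed, compactness of $[0,1/2]$ would provide $\gamma\in\Gamma$ with $\phi(\gamma)>0$, contrary to (3.1).

**Step 2: a first coherent fit.** Put $F_{\mathbf m}=P_Jf_{\mathbf m}$, and call $A$ *smooth* if $g_A\in\mathbf B_1$. By solidity, $F_{\mathbf m}\in\mathbf B_0$ for every cell and $F_A\in\mathbf B_1$ for every smooth $A$.

Compute $\widetilde f_A$ from the first half of the sample, and its analogue $\widetilde f'_A$ from the second half. Let $\mathcal Q$ be the set of arrays $H=(H_{\mathbf m})$ with entries in $\mathbf B_0\cap V$ such that
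$$
|\langle H_A-\widetilde f_A,\Psi_\lambda\rangle|\le t\qquad\text{for all }A\in\mathcal A\text{ and all }\lambda .
$$
This set is compact and convex, and it contains $F$ on $\Omega_1$. If it is empty, we put $\check f=0$.

Let $\Pi$ be the nearest point projection of $V$ onto $\mathbf B_1\cap V$ for the $\mathbb L_2$ norm. Given $\mathcal Z\subseteq\mathcal A$, let $H$ be the minimizer of least norm of
$$
\sum_{A\in\mathcal Z}\|H_A-\Pi H_A\|_2^2\qquad\text{over }\mathcal Q,
$$
and put $G_A=\Pi H_A$ and $e_A=H_A-G_A$. Start from $\mathcal Z=\mathcal A$. As long as some $A\in\mathcal Z$ satisfies
$$
\langle\widetilde f'_A-G_A,e_A\rangle>Lt\|e_A\|_2,
$$
delete the first such $A$ and recompute $H$. The procedure stops after at most $L$ deletions. The idea of testing dual directions on fresh data comes from hypothesis selection (see Bousquet *et al.* (2019) and Kale *et al.* (2026)).

As $A$ and $\mathcal Z$ vary, there are at most $L2^L$ functions $e_A$, all determined by the first half of the sample. Let $\Omega_2$ be the event that each of them satisfies
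$$
|\langle\widetilde f'_A-F_A,e_A\rangle|\le Lt\|e_A\|_2 .
$$
By (5.1) with $x=L$, it has probability at least $1-Cn^{-10}$. We work on $\Omega_1\cap\Omega_2$.

If $A$ is smooth, the projection property gives $\langle F_A-G_A,e_A\rangle\le0$. Hence a smooth event is never deleted.

From now on, $\mathcal Z$, $H$, $G_A$ and $e_A$ denote the final values. The squared distance to $\mathbf B_1\cap V$ has gradient $2e_A$ at $H_A$. Since $F\in\mathcal Q$, minimality gives $\sum_{A\in\mathcal Z}\langle F_A-H_A,e_A\rangle\ge0$. Together with the stopping rule, this yields
$$
\sum_{A\in\mathcal Z}\|e_A\|_2^2\le\sum_{A\in\mathcal Z}\langle F_A-G_A,e_A\rangle\le2Lt\sum_{A\in\mathcal Z}\|e_A\|_2 .
$$
Consequently,
$$
\Big(\sum_{A\in\mathcal Z}\|e_A\|_2^2\Big)^{1/2}\le\eta:=2L^{3/2}t\lesssim n^{-1/2}. \tag{5.5}
$$

The function $H_A-F_A$ lies in $2L\mathbf B_0$, and its coefficients are bounded by $2t$. For smooth $A$, the function $G_A-F_A$ lies in $2\mathbf B_1$, and its coefficients are bounded by $2t+\eta$. Parts (a) and (c) of Lemma 5.1 give
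$$
\|H_A-f_A\|_p\lesssim n^{-\alpha_0}\ \text{ for all }A,\qquad \|G_A-f_A\|_p\lesssim n^{-\alpha_1}\ \text{ for smooth }A. \tag{5.6}
$$

**Step 3: spectral correction.** The residuals $e_A$ are small in $\mathbb L_2$, but they may be too large in $\mathbb L_p$. We remove the part of them that can be removed cheaply.

Let $(u_k)$ be an orthonormal basis of $\mathbb R^{\mathcal Z}$ made of eigenvectors of $I_{\mathcal Z}I_{\mathcal Z}^\top$, with eigenvalues $\mu_k^2$, $\mu_k\ge0$. When $\mu_k>0$, let $v_k=I_{\mathcal Z}^\top u_k/\mu_k$. This is a unit vector with $I_{\mathcal Z}v_k=\mu_ku_k$. Define
$$
D_k=\sum_{A\in\mathcal Z}u_k(A)e_A=\sum_{\mathbf m}(I_{\mathcal Z}^\top u_k)_{\mathbf m}H_{\mathbf m}-\sum_{A\in\mathcal Z}u_k(A)G_A .
$$
By (5.5), $\|D_k\|_2\le\eta$. The two sums on the right belong to $\mu_k\sqrt L\,\mathbf B_0$ and to $\sqrt L\,\mathbf B_1$ respectively.

Let $D_k^0$ keep those coefficients of $D_k$ for which the first sum has strictly the larger coefficient in modulus. Let $D_k^1=D_k-D_k^0$. Both functions have $\mathbb L_2$ norm at most $\eta$. By solidity,
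$$
D_k^0\in2\mu_k\sqrt L\,\mathbf B_0,\qquad D_k^1\in2\sqrt L\,\mathbf B_1 .
$$
In particular, $D_k^0=0$ when $\mu_k=0$. Lemma 5.1(b) gives
$$
\|D_k^0\|_p\lesssim\mu_k^{1-2\beta_0}n^{-\beta_0}\quad(\mu_k>0),\qquad \|D_k^1\|_p\lesssim n^{-\beta_1}\le n^{-a_1}.
$$
Let $\mathcal K=\{k;\ \mu_k\ge n^{a_0-a_1}\}$. By (5.4),
$$
\|D_k^0\|_p/\mu_k\lesssim n^{-a_0}\ \text{ for }k\in\mathcal K,\qquad \|D_k^0\|_p\lesssim n^{-a_1}\ \text{ for }k\notin\mathcal K. \tag{5.7}
$$

Our estimator is the normalization (3.4) of
$$
\check f_{\mathbf m}=H_{\mathbf m}-\sum_{k\in\mathcal K}\frac{(v_k)_{\mathbf m}}{\mu_k}D_k^0 .
$$
By (5.6) and (5.7), $\|\check f_A-f_A\|_p\lesssim n^{-a_0}$ for every $A\in\mathcal A$.

If $A$ is smooth, then $A\in\mathcal Z$ and $e_A=\sum_ku_k(A)D_k$. Therefore
$$
\check f_A-G_A=\sum_ku_k(A)D_k^1+\sum_{k\notin\mathcal K}u_k(A)D_k^0 ,
$$
and we conclude that $\|\check f_A-f_A\|_p\lesssim n^{-a_1}$.

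Finally, $\check f_{\mathbf m}\in(1+2L^{3/2})\mathbf B_0$ for every sample, so $\|\check f_{\mathbf m}\|_\infty\le Cn$. Lemma 5.2 ends the proof. $\square$

### 5.4. Proofs of Theorem 3.2 and Corollary 3.1

**The case $\Gamma=\emptyset$.** By compactness, the elements $\mu$ of $\Sigma_n$ satisfy, uniformly,
$$
1/\mu\lesssim1\ \text{ if }\mu\ge n^{-1/4},\qquad \mu\lesssim n^{-1/2}\ \text{ if }\mu<n^{-1/4}.
$$
Work on $\Omega_1$, and fix $\lambda$ of level $j\le J$. By **(H1)** and (2.1), $|y^\lambda_{\mathbf m}|\le C2^{-jd/2}+t\le C2^{-jd/2}$. The definition of $\widehat y^\lambda$ therefore gives
$$
\|\widehat y^\lambda-y^\lambda\|_2\lesssim\|I_{\mathcal Z_\lambda}y^\lambda\|_2\lesssim t,\qquad \|I_{\mathcal Z_\lambda}\widehat y^\lambda\|_2\lesssim n^{-1/2}\|y^\lambda\|_2\lesssim n^{-1/2}2^{-jd/2}.
$$
Put $\theta=\langle f_A,\Psi_\lambda\rangle$. If $A\notin\mathcal Z_\lambda$, then $|\theta|>t$ and we use the first bound. If $A\in\mathcal Z_\lambda$, then $|\theta|\le3t$ and we use the second. In both cases,
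$$
|\widehat y^\lambda_A-\theta|\lesssim\min(|\theta|,t)+n^{-1/2}2^{-jd/2}.
$$

Let $g_A\in\mathbf B$. By solidity, $\check f_A-P_Jf_A=n^{o(1)}(h+h')$, where $h\in\mathbf B$ has coefficients bounded by $t$ and $\|h'\|_\infty\le CJn^{-1/2}$. Lemma 5.1 gives $\|\check f_A-f_A\|_p\lesssim n^{-\alpha}$.

For every sample, $\|\widehat y^\lambda\|_2\le\|y^\lambda\|_1\le C2^{jd/2}$, so $\|\check f_{\mathbf m}\|_\infty\le Cn$. Lemma 5.2 now applies.

**The case $\Gamma\ne\emptyset$ and $p>2$.** Let $\gamma\in\Gamma$. Since $\alpha\to1/2$ as $s\to\infty$, we can choose $\mathbf B_0$ with $\alpha_0+\gamma>1/2$. Since $\gamma+(1-2\gamma)\beta_0<1/2$, we can then choose $\mathbf B_1$ with $\alpha_1>\gamma+(1-2\gamma)\beta_0$. An adaptive estimator would attain $(\alpha_0,\alpha_1)$, which violates (3.1). $\square$

**Proof of Corollary 3.1.** By Lemma A.3, each $a(\mathbf B)$ is at most the exponent $\alpha$ of $\mathbf B$. By Section 5.2, the inequality (3.2) then holds for any two balls of the collection, equal or not. With $a^*=\sup_{\mathbf B}a(\mathbf B)$, this gives
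$$
a(\mathbf B)\le\min\big(a^*,\ \sigma(1-2a^*)/d\big)
$$
for each ball. In particular, $0<a^*<1/2$. Choose $j_0$ with $2^{j_0d}\asymp n^{1-2a^*}$. If $g_A\in\mathbf B$, then on $\Omega_1$ the linear estimator satisfies
$$
\|\check f_A-f_A\|_\infty\le C(t2^{j_0d/2}+2^{-j_0\sigma})\lesssim n^{-a(\mathbf B)}.
$$
Lemma 5.2 concludes the proof. $\square$

### 5.5. Proof of Theorem 4.1

**Lower bounds for the singular values.** Let $\Delta\ge1$ bound the moduli of all the minors of $I_{\mathcal A}$. If $I_{\mathcal Z}$ has rank $k$, it has an invertible $k\times k$ submatrix $B$. Since $|\det B|\ge1$, Cramer's rule gives $\|B^{-1}\|\le L\Delta$. The $k$-th singular value of $I_{\mathcal Z}$ is at least that of $B$. Hence $\min\Sigma_n\ge1/(L\Delta)$, and $\Gamma=\emptyset$ whenever $\ln\Delta=o(\ln n)$. We bound $\Delta$ in each case.

(i) If $\mathcal S$ has no three pairwise incomparable members, it is the union of two totally ordered collections. The events of each of them form a laminar family. So we can take $\Delta=1$ (Lemma A.2).

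(ii) Expand a minor along the rows given by cells. The remaining determinant has order at most $C\nu^{d_*-1}$, and each of its columns contains at most $2^{d_*}$ ones. Hadamard's inequality gives $\ln\Delta\le C\nu^{d_*-1}$.

(iii) Hadamard's inequality gives $\Delta\le K^{K/2}$, so $\ln\Delta\le d_*2^{d_*}$.

**Ladders.** A *ladder* is a list of distinct cells $c_0,\ldots,c_N$ carrying values $\omega_{c_i}$, with $\omega_{c_0}=1$ and with the following property. For each $i\ge1$, some $A_i\in\mathcal A$ meets the list exactly in $c_i$ and in one or two earlier cells. These earlier cells carry the same value, and the values on $A_i$ sum to zero.

All the values are then signed powers of two. The *height* $k$ is defined by $\max_i|\omega_{c_i}|=2^k$. Initial segments of a ladder give ladders of every smaller height.

Extend $\omega$ by zero. Let $\mathcal Z$ consist of the events $A_i$, the cell $c_0$ and all the cells outside the list. Then $\|I_{\mathcal Z}\omega\|_2=1$ and $\|\omega\|_2\ge2^k$.

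Conversely, suppose that $\|I_{\mathcal Z}z\|_2\le1$. The sum of $z$ over the listed cells of $A_i$ then has modulus at most $L$. By induction on $i$, we get $|z_{c_i}|\le(i+1)L|\omega_{c_i}|$, so that $\|z\|_2\le L^32^k$.

Thus the least singular value of $I_{\mathcal Z}$ lies in $[L^{-3}2^{-k},2^{-k}]$. It follows that $\gamma\in(0,1/2)$ belongs to $\Gamma$ whenever ladders of height $\lfloor\gamma\log_2n\rfloor$ exist for infinitely many $n$. It remains to construct ladders.

**The basic stage.** Consider the following eight points of $\mathbb Z^3$. The last row gives the direction of the coordinate line that serves as $A_i$.

| point | 000 | 100 | 010 | 101 | 012 | 111 | 112 | 113 |
|---|---|---|---|---|---|---|---|---|
| value | 1 | −1 | −1 | 1 | 1 | −1 | −1 | 2 |
| direction | | 1 | 2 | 3 | 3 | 2 | 1 | 3 |

For $0\le i<k$, stage $i$ is the translate of these points by $i(1,1,3)$, with the values multiplied by $2^i$. Its last point is the first point of the next stage.

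A line of stage $i$ in direction 1 or 2 has third coordinate in $\{3i,3i+1,3i+2\}$. A line in direction 3 has first two coordinates $(i+1,i)$, $(i,i+1)$ or $(i+1,i+1)$. Each line therefore meets the list only in the intended points. We obtain a ladder of height $k$ with $7k+1$ points, for the coordinate lines of $\mathbb Z^3$.

**Construction for (i).** Let $S_1,S_2,S_3\in\mathcal S$ be pairwise incomparable, and suppose that $7k\le\nu$. Map each listed point $x$ to a cell whose $w$-th coordinate encodes injectively the tuple $(x_l;\ w\notin S_l)$. This requires at most $7k+1$ levels per variable.

By incomparability, two images agree on $S_i$ if and only if the points agree in both coordinates $l\ne i$. Thus the map is injective, and the events of $S_i$ cut the list exactly as the lines of direction $i$ do. We get a ladder of height $\lfloor\nu/7\rfloor$, which proves (i).

**Construction for (ii).** If $d_*>3$, append $d_*-3$ coordinates, all equal to $i$ during stage $i$. After the last point of that stage, raise them to $i+1$ one at a time. Each new point receives the opposite of the preceding value. The last new point begins stage $i+1$, whose values are signed accordingly. This gives a ladder of height $k$ for the coordinate lines of $\mathbb Z^{d_*}$.

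We fold this ladder into the table. Put $b=\lfloor\nu/9\rfloor-d_*$, with $\nu$ large. Reduce $x_w$ modulo $3(b+w)$ for $w\ne3$, and reduce $x_3$ modulo $9(b+3)$.

Write $\bar x_3=\lfloor x_3/3\rfloor$, and $\bar x_w=x_w$ for $w\neq3$. For a listed point, all the $\bar x_w$ lie in one set $\{i,i+1\}$ with $0\le i<k$. Suppose that two listed points $x$ and $x'$ have the same reductions in $d_*-1$ coordinates. For these coordinates, the differences $\bar x_w-\bar x'_w$ are multiples of 3 and lie within 2 of each other. So they have a common value, whose modulus is at most $k$.

This value is divisible by $d_*-1$ of the integers $b+1,\ldots,b+d_*$. Their pairwise greatest common divisors are less than $d_*$, so their least common multiple is at least $cb^{d_*-1}$. If $k<cb^{d_*-1}$, the common value is zero. Then $x$ and $x'$ agree in these $d_*-1$ coordinates; for the third coordinate we also use $x_3\equiv x'_3$ modulo 3.

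The folding is therefore injective on the list, and it puts no additional listed point on any of the lines. We get a ladder of height at least $c\nu^{d_*-1}$, which proves (ii).

**Construction for (iii).** Write $\mathcal T=\{0,1\}^2\times\{0,1\}^{d_*-2}$. Number the vertices of the second factor $0,1,2,\ldots$ along a Hamiltonian path of the cube. Let $P_i=00$ for even $i$ and $P_i=11$ for odd $i$. Starting from $(P_i,2i)$, with value $2^i$, list in turn:

- $(01,2i)$ and $(10,2i)$, with value $-2^i$;
- $(01,2i+1)$ and $(10,2i+1)$, with value $2^i$;
- $(P_{i+1},2i+1)$, with value $-2^{i+1}$;
- $(P_{i+1},2i+2)$, with value $2^{i+1}$.

The event used for $(P_{i+1},2i+1)$ is the square $\{0,1\}^2\times\{2i+1\}$. All the others are edges of the cube. We get a ladder of height $2^{d_*-3}-1$, which proves (iii). $\square$

### 5.6. Proof of Proposition 4.1

Suppose that an adaptive coherent estimator exists. We work along the subsequence, with $c$ as in the statement. Put $N=n/K$ and $\varepsilon=N^{-1/2}$. Choose $\mathbf B_0$ with $\alpha_0>(1-c)/2\ge1/4$, and then $\mathbf B_1$ with $\alpha_1>\beta_0$.

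Let $\Psi$ be a wavelet of the largest level $j$ for which $\varepsilon2^{j(\sigma_0+d/2)}$ is below a small constant. Then $1+\varepsilon\Psi\in\mathbf B_0$ and $2^{j\vartheta}\varepsilon\asymp N^{-\beta_0}$.

Under $f^0$, let every cell have conditional density $1+\varepsilon\Psi$. Under $f^{\mathbf m}$, replace the conditional density of the cell $\mathbf m$ by $1$. The $\chi^2$ divergence of $f^0$ from $f^{\mathbf m}$ is $1/n$, so (5.3) applies.

Put $W_A=\langle\widehat g_A,\Psi\rangle/\varepsilon$. By (1.2),
$$
W_{\mathcal T}=\frac1K\sum_{\mathbf m}W_{\mathbf m}+\frac1K\sum_{\mathbf m}(K\widehat\rho_{\mathbf m}-1)(W_{\mathbf m}-1).
$$
Adaptivity, (2.1), (5.3) and the Cauchy–Schwarz inequality give
$$
E_0|W_{\mathcal T}-1|\lesssim N^{\beta_0}n^{-\alpha_0},\qquad |E_0W_{\mathbf m}|\lesssim N^{\beta_0-\alpha_1},\qquad E_0|(K\widehat\rho_{\mathbf m}-1)(W_{\mathbf m}-1)|\lesssim N^{\beta_0-2\alpha_0}.
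$$
All three bounds tend to zero polynomially. The expectation of the left side of the identity thus tends to 1, while that of the right side tends to 0. This is a contradiction. $\square$

## Appendix

We collect the classical results used above.

**Lemma A.1** (Bernstein's inequality; see Petrov (1995))**.** *Let $U_1,\ldots,U_n$ be centered iid variables with $|U_1|\le b$. For every $x>0$,*
$$
P\Big(\Big|\sum_{i=1}^nU_i\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2(nE(U_1^2)+xb/3)}\Big).
$$

A family of sets is *laminar* if any two of its members are nested or disjoint.

**Lemma A.2** (Dilworth (1950); Edmonds (1970))**.** *A finite partially ordered set with no three pairwise incomparable elements is the union of two totally ordered subsets. Every minor of the incidence matrix of a union of two laminar families belongs to $\{-1,0,1\}$.*

**Lemma A.3** (see Donoho *et al.* (1996))**.** *For every ball $\mathbf B$, there is $c>0$ such that, for $n$ large enough,*
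$$
\inf_{\widehat g}\sup_gE\|\widehat g-g\|_p\ge cn^{-\alpha}.
$$
*The infimum is over possibly randomized estimators based on $n$ iid observations from $g$. The supremum is over the densities $g\in\mathbf B$ with values in $[1/2,3/2]$.*

The usual proof works in any dimension. For a small $c$, Assouad's lemma applied to $1+cn^{-1/2}\sum_{\lambda\in\Lambda_j}\pm\Psi_\lambda$, with $2^j\asymp n^{1/(2s+d)}$, gives the order $n^{-s/(2s+d)}$ in $\mathbb L_1$ by (2.1). The two-point bound applied to $1$ and $1+cn^{-1/2}\Psi_\lambda$, with $2^j\asymp n^{1/(2\sigma+d)}$, gives the order $n^{-(\sigma+d/p)/(2\sigma+d)}$ in $\mathbb L_p$.

## References

Bickel, P.J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in", *Annals of Statistics*, 31, 1033-1053.

Bousquet, O., Kane, D. and Moran, S. (2019). The optimal approximation factor in density estimation, *Proceedings of the 32nd Conference on Learning Theory*.

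Brown, L.D. and Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation, *Annals of Statistics*, 24, 2524-2535.

Causey, B.D., Cox, L.H. and Ernst, L.R. (1985). Applications of transportation theory to statistical problems, *Journal of the American Statistical Association*, 80, 903-909.

Chernov, A. and Vovk, V. (2009). Prediction with expert evaluators' advice, arXiv:0902.4127.

Chesneau, C. and Doosti, H. (2016). A note on the adaptive estimation of a conditional continuous-discrete multivariate density by wavelet methods, *Chinese Journal of Mathematics*.

Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms, *Applied and Computational Harmonic Analysis*, 1, 54-81.

De Loera, J.A. and Onn, S. (2006). All linear and integer programs are slim 3-way transportation programs, *SIAM Journal on Optimization*, 17, 806-821.

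Dilworth, R.P. (1950). A decomposition theorem for partially ordered sets, *Annals of Mathematics*, 51, 161-166.

Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1995). Wavelet shrinkage: asymptopia?, *Journal of the Royal Statistical Society Series B*, 57, 301-369.

Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding, *Annals of Statistics*, 24, 508-539.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra, in *Combinatorial Structures and Their Applications*, Gordon and Breach, 69-87.

Graham, R.L. and Sloane, N.J.A. (1984). Anti-Hadamard matrices, *Linear Algebra and its Applications*, 62, 113-137.

Kale, S., Shaeiri, A. and Talwar, K. (2026). Statistically optimal and near linear time hypothesis selection, arXiv:2611.30003.

Li, Q. and Racine, J. (2003). Nonparametric estimation of distributions with categorical and continuous data, *Journal of Multivariate Analysis*, 86, 266-292.

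Matsuda, T. (2022). Adapting to general quadratic loss via singular value shrinkage, arXiv:2205.13840.

Meyer, Y. (1992). *Wavelets and Operators*, Cambridge University Press.

Norets, A. and Pelenis, J. (2022). Adaptive Bayesian estimation of discrete-continuous distributions under smoothness and sparsity, *Econometrica*, 90, 1355-1377.

Petrov, V.V. (1995). *Limit Theorems of Probability Theory*, Clarendon Press, Oxford.

Tosh, C. and Hsu, D. (2022). Simple and near-optimal algorithms for hidden stratification and multi-group learning, *Proceedings of the 39th International Conference on Machine Learning*.
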